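# Covering Determines the Number of Probes for Sparse Tomography in Networks of Small Degree and Diameter

Claude

*Autonomous unpublished manuscript*

***Abstract*—How many end-to-end probes does a given network need in order to identify the delays of any k congested links? We let a probe follow any simple path between two boundary nodes. An obvious necessary condition is that every j ≤ k links be met by at least j probes. We prove that this covering condition determines the minimum number of probes, for every k, up to a factor $(\Delta D)^{O(1)}\exp(O(\sqrt{\log n\log\log n}))$. The result holds for every network whose n link delays can be determined from all its probes together. Here D is the diameter, and Δ bounds the degrees and the number of boundary nodes needed to determine all delays. We also give a probe bound for stable recovery by linear programming. The dependence on D cannot be dropped for 3-connected networks, but it disappears for 416-connected networks.**

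## I. Introduction

An operator who cannot query the interior of a network must locate congestion from measurements taken at its boundary. This is a basic task of network tomography [1]. The delay of a probe is the sum of the delays of its links, so $r$ probes in a network with $n$ links give

$$\mathbf y=\mathbf R\mathbf x, \tag{1}$$

where $\mathbf R$ is the binary $r\times n$ routing matrix. When only $k\ll n$ links are congested, compressed sensing suggests that far fewer than $n$ probes may suffice. The difficulty is that every row of $\mathbf R$ must be a route.

Firooz and Roy [2] formulated two integer programs for choosing probes. The first finds the fewest probes that cover all links, which allows congestion to be *detected*. The second adds expansion constraints intended to let one congested link be *identified*. They left $k>1$ open, and their later paper [3] treats a prescribed routing matrix. Their two programs suggest the question studied here: **in a given network, how much more does identification cost than covering?**

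Earlier work can be grouped by what a probe is allowed to do.

- **Walks and connected subgraphs:** Xu, Mallada and Tang [4] use random walks in nearly regular graphs whose degree is large compared with $k$ and the mixing time. Wang et al. [5] measure connected subgraphs. Cai et al. [6] obtain $O(k\log n)$ measurements in any connected network by letting probes repeat links.
- **Simple paths:** Ma et al. [7] characterize the networks in which all delays can be determined, a task that needs $n$ probes. For $k=1$, with every node on the boundary, separating path systems give a worst-case bound linear in the number of nodes [8].

For simple paths there is no universal bound of order $k\log n$, since covering alone may take polynomially many probes. The natural benchmark is the optimum of the given network. We know of no earlier general result that approaches it.

Write

$$\Lambda=(\Delta D)^{a}\exp\!\big(a\sqrt{\ln n\,\ln\ln n}\big), \tag{2}$$

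where $a$ is a sufficiently large absolute constant, $D$ is the diameter, and $\Delta$ bounds the degrees and the number of boundary nodes needed to determine all delays. For networks in which all delays can be determined, we prove the following.

- For every $k$, the minimum number of probes lies between a covering number $\tau_k$ and $\Lambda\tau_k$ (Theorem 16). It is therefore determined up to a factor $n^{o(1)}$ whenever $\Delta D=n^{o(1)}$.
- At most $\Lambda k\tau_1$ probes give stable recovery by linear programming, where $\tau_1$ is the size of a smallest cover (Theorem 17).
- In 416-connected networks both results hold with $D$ replaced by 1. In 3-connected networks the dependence on $D$ cannot be dropped (Proposition 19).

The results rest on a theorem about graphs. In a 3-connected graph, the sum of the delays on an arbitrary subset of a cycle is a linear combination of the delays of at most $\Lambda$ cycles (Theorem 13).

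Subtracting correlated measurements to imitate a row of an unconstrained matrix is an idea from [5], [6]. The closest graph-theoretic result we know is due to Bucić, Christoph, Pokrovskiy and Steiner [9]. Given a perfect matching of size $m$ between the two halves of a cycle, they find a path using $m^{1-o(1)}$ matching edges. Our Lemma 9 is of the same kind. Its device of pairing consecutive attachment points along a discarded path also appears in Ma and Zhao [10]. Our task additionally requires isolating prescribed links and cancelling all others exactly.

### A. Model and definitions

A network is a connected simple graph $N(V,E)$ with $n=|E|\ge16$ and a set $B\subseteq V$ of boundary nodes. A *probe* is any simple path with two distinct ends in $B$. It may pass through other boundary nodes. Routes are thus chosen by the operator, and measurements are exact. Connectivity always means vertex connectivity. The indicator vector of a set of links $F$ is $\mathbf 1_F$.

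**Definition 1.** *The number $r_k$ is the least number of probes for which Eq. (1) distinguishes all vectors with at most $k$ nonzero entries.*

**Definition 2.** *The covering number $\tau_k$ is the least length of a list of probes, repetitions allowed, such that every set of $j\le k$ links is met by at least $j$ entries of the list.*

Repeating a cover $k$ times shows that $\tau_k\le k\tau_1$.

**Definition 3.** *A set $B_0\subseteq B$ is a monitoring set if, after deleting any set of at most two nodes, every remaining component contains a node of $B_0$. The network is fully identifiable if it has a monitoring set. The least size of one is denoted by $\beta$.*

For $|B|\ge3$, this is the criterion of [7] for all delays to be determined by all probes. In a 3-connected network any three boundary nodes form a monitoring set. In Eq. (2), $\Delta$ is the larger of $\beta$ and the maximum degree.

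Section II proves the theorem on cycles. Section III applies it to probe selection, and Section IV lists what remains open.

## II. Cycles and Link Sums

The plan is to place many prescribed edges in disjoint subgraphs and lead one cycle through these subgraphs. Changing the route inside them produces differences in which everything else cancels. To make room for the subgraphs, we first show how to move a cycle away from them.

### A. Conventions

In this section $G$ is a 3-connected graph with at most $n$ vertices, maximum degree at most $\Delta$ and diameter at most $D$. Put

$$\lambda=\lceil\log_2 n\rceil,\qquad h=\Big\lceil\sqrt{\ln n/\ln\ln n}\Big\rceil,\qquad M=\Big\lceil \Delta D\,e^{\sqrt{\ln n\ln\ln n}}\Big\rceil .$$

Then $n^{1/h}\le M$ and $\lambda^h\le M^{O(1)}$. We write $t'\gtrsim t$ if $t'\ge\lfloor t/M^{c}\rfloor$ for an absolute integer constant $c$. This relation can be composed a bounded number of times. In proving it, we may assume that $t$ exceeds any fixed power of $M$.

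A vertex set is *connected* if it induces a connected subgraph. An *arc* of a cycle $C$ is a subpath, possibly a single vertex. The *arcs of a set* $Y$ are the maximal arcs contained in $Y$. A *chord* of $Y$ is a path in $G[Y]$ with distinct ends on $C$ and no inner vertex on $C$; edges of $C$ are allowed. If $Y$ is connected, any two vertices of $Y\cap C$ are joined by a sequence of its chords.

Given disjoint arcs $L$ and $R$, order $L$ along $C$ and $R$ in the opposite direction. Write $(l,r)$ for a chord from $l\in L$ to $r\in R$. Chords $(l,r)$ and $(l',r')$ with $l<l'$ *cross* if $r>r'$. Each of the following *moves* produces a single cycle.

- A *shortcut* uses a chord with both ends in $L$, or both in $R$, to replace the subpath of that arc between its ends.
- An *exchange* uses two disjoint crossing chords to replace the subpaths of $L$ and $R$ between their ends. This is the usual 2-opt move.

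A family of disjoint connected sets is *attached* to $C$ if each set has between $1$ and $12h$ arcs. It is *pendant* on $C$ if each set avoids $C$ and has a nonempty bounded list of designated neighbors on $C$, called its *feet*, with no foot shared by two sets. When we add feet, each set conflicts with $O(\Delta)$ others. We restore the last condition by keeping an $\Omega(1/\Delta)$ fraction of the sets.

**Lemma 1.** *Let $j\in\{2,3\}$. Place $d\ge j$ tokens on a tree of maximum degree at most $\Delta$, with at most $\Delta$ on each vertex. There are at least $d/(4\Delta)$ disjoint subtrees, each carrying at least $j$ tokens.*

*Proof:* Root the tree, and repeatedly remove a minimal descendant subtree carrying at least $j$ tokens. Each removed subtree carries at most $3\Delta$ tokens, and at most two tokens remain at the end. ∎

### B. Moving a cycle away from given sets

**Lemma 2.** *Let $Y_1,\dots,Y_t$ be disjoint connected sets meeting a cycle $C$, and let $\sigma\ge1$. One of the following holds.*

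*(a) For at least $t/(480\sigma\lambda^2)$ indices $i$ there are pairwise disjoint sets $S_i\supseteq Y_i\cap C$, each a union of one or two arcs that meet $Y_i$.*

*(b) There are a set $I$ of at least $t/(240\lambda^2)$ indices and a cycle $C'$, obtained from $C$ by moves using chords of sets $Y_j$ with $j\notin I$. At most $|I|/\sigma$ subpaths of $C$ are replaced. Each $Y_i$ with $i\in I$ loses a vertex of the cycle and keeps another.*

*Proof:* If half of the sets meet $C$ in a single vertex, (a) holds. Otherwise discard those sets. A *strip* is a pair $(L,R)$ of disjoint arcs. It *holds* $Y_i$ if $Y_i\cap C\subseteq L\cup R$ and $Y_i$ meets both arcs. Its *weight* is the number of sets it holds.

Number the vertices of $C$ consecutively. Each $Y_i$ is held by the two halves of the smallest dyadic interval containing $Y_i\cap C$. One of the $\lambda$ dyadic levels therefore gives disjoint strips of total weight at least $t/(2\lambda)$. Choose a family of disjoint strips that maximizes $\sum\mu^{1-1/\lambda}$, where $\mu$ runs over their weights. Since $\mu/2\le\mu^{1-1/\lambda}\le\mu$, its total weight is at least $t/(4\lambda)$.

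Suppose a chosen strip of weight $\mu$ contains disjoint strips of weights $\mu_j\le\mu/2$. Maximality gives $(\mu/2)^{-1/\lambda}\sum\mu_j\le\mu^{1-1/\lambda}$, and hence

$$\mu-\sum_j\mu_j\ \ge\ (1-2^{-1/\lambda})\mu\ \ge\ \frac{\mu}{2\lambda}. \tag{3}$$

A move *splits* a set if the set contains none of the chords used, loses a vertex of the cycle, and keeps another.

*Claim.* In a chosen strip $(L,R)$ of weight $\mu\ge60\lambda$, some move using chords of its sets splits at least $z=\mu/(30\lambda)$ of its sets. This holds for either relative orientation of $L$ and $R$.

Suppose not. A held set is *cut at* $p\in L\cup R$ if it contains $p$ or has a chord whose shortcut deletes $p$. Among all such chords take one with the lowest end. Its shortcut splits every other set having such a chord, because that set also meets the opposite arc. Thus fewer than $z+2\le2z$ sets are cut at $p$.

Choose one $L$–$R$ chord in each held set, and let $g=(l,r)$ be the one with the median end in $L$. Now consider all $L$–$R$ chords of the other held sets.

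- Among those with $l'<l$ and $r'>r$, let $g'=(l',r')$ have the smallest $l'$.
- Among those with $l''>l$ and $r''<r$, let $g''=(l'',r'')$ have the largest $l''$.

If either kind is absent, use $g$ in its place and omit the corresponding exchange below. Deleting the ends of these chords leaves four consecutive, possibly empty, pieces $L_1,\dots,L_4$ of $L$ and $R_1,\dots,R_4$ of $R$. By the choice of the median, each of the strips

$$(L_1,R_1),\quad(L_2,R_3),\quad(L_3,R_2),\quad(L_4,R_4) \tag{4}$$

has weight at most $\mu/2$.

Take a held set $Y$ that is cut at none of these at most six ends and is split by neither of the exchanges $\{g,g'\}$ and $\{g,g''\}$. These exchanges delete $L_2\cup R_3$ and $L_3\cup R_2$, respectively. If $Y$ meets one of these unions, the corresponding strip holds it.

Otherwise $Y\cap C$ lies in $L_1\cup R_1\cup L_4\cup R_4$. No chord of $Y$ joins $L_1$ to $L_4$ or $R_1$ to $R_4$, since $Y$ is not cut at $l$ or $r$. None joins $L_1$ to $R_4$ or $L_4$ to $R_1$, by the choice of $g'$ and $g''$. So $Y$ is again held by a strip in (4). Fewer than $14z<\mu/(2\lambda)$ sets are exceptions, contradicting (3). This proves the claim.

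If strips of weight below $60\lambda\sigma$ carry half of the total weight, take one set from each to obtain (a). Otherwise apply the claim to the remaining strips one at a time, using the orientation in the current cycle. A move leaves the arcs and sets of all other strips intact. It replaces at most two subpaths and splits at least $\mu/(30\lambda)\ge2\sigma$ sets. This gives (b). ∎

**Corollary 3.** *Let $Y_1,\dots,Y_t$ be attached to $C$. There is a cycle $C'$ on which $\gtrsim t$ of the sets have pairwise disjoint sets $S_i$ as in Lemma 2(a). Each arc of such a $Y_i$ on $C'$ is one of its arcs on $C$.*

*Proof:* Apply Lemma 2 with $\sigma=1$. In case (b), continue with the sets indexed by $I$. Each of their arcs is kept or deleted whole, so the number of arcs decreases and stays positive. Case (a) occurs within $12h$ steps. The total loss is at most $(480\lambda^2)^{12h}=M^{O(1)}$. ∎

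The sets $Y_i\cup S_i$ are disjoint and connected, and each has one or two arcs. To go further we need branching. A *claw* is a union of four disjoint connected sets, a *center* $W_0$ and *leaves* $W_1,W_2,W_3$, with each leaf adjacent to the center.

**Lemma 4.** *Let $b\in\{1,2\}$. Given $t$ disjoint connected sets, each with between $1$ and $b$ arcs on $C$, there are $\gtrsim t$ disjoint claws in which every part has at most $b$ arcs and every leaf contains a given set.*

*Proof:* Prolong the arcs until the sets cover $C$. Then add the other vertices, one at a time, to adjacent sets. This partitions $V(G)$ into $t$ connected *cells*, each with between $1$ and $b$ arcs. Let $\Gamma$ be their adjacency graph. Call a cell *branching* if it has at least three neighbors in $\Gamma$, and let $t'$ count the branching cells.

The edges of $C$ give a connected spanning subgraph of $\Gamma$ of maximum degree at most four. Deleting the branching cells therefore leaves at most $3t'+1$ components, each a path or a cycle. Their vertices have degree at most two in $\Gamma$, whose diameter is at most $D$. So each component has at most $2D+2$ vertices, and

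$$t'\gtrsim t. \tag{5}$$

This is the only place where the diameter is used.

Let each branching cell pick three neighbors. A cell is *popular* if it is picked at least three times. Suppose half of the branching cells pick no popular cell. Each of these is the center of a claw, and every cell lies in at most three such claws. A greedy choice finishes the proof.

Otherwise at least $t'/2$ picks fall on popular cells. For each popular cell $W$, take a spanning tree of $G[W]$ containing its arcs. For each cell that picked $W$, put a token on a vertex of $W$ adjacent to that cell. Lemma 1 gives at least $t'/(8\Delta)$ claws in total, with disjoint subtrees as centers and picking cells as leaves. A subtree meets each arc of $W$ in a subpath, so it has at most $b$ arcs.

Color the cells red or blue at random, and keep the claws whose center lies in a red cell and whose leaves are blue. Some coloring keeps a sixteenth of them. Each cell is a leaf at most three times, so a greedy choice again finishes the proof. ∎

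**Lemma 5.** *Given $t$ sets attached to a cycle, there are a cycle and $\gtrsim t$ disjoint connected sets, each containing a given set and having exactly one arc on that cycle.*

*Proof:* Apply Corollary 3, then Lemma 4 with $b=2$, and then Corollary 3 to the claws. Each remaining claw $Y$ meets the cycle inside its own set $S$, and each leaf has at most two arcs. We treat the claws one at a time and make changes only within $Y\cup S$.

If $S$ is a single arc, take $Y\cup S$. Otherwise $S$ consists of two nonadjacent arcs $L,R$. If a leaf meets just one of them, take its union with that arc. If a leaf meets neither, add to it a shortest path in $Y$ to the cycle.

We may now assume that every leaf has one arc in $L$, one arc in $R$, and a chord between them. If the chord of a leaf is used in an exchange with a chord outside that leaf, the leaf is left with exactly one arc. So we are done if the chords of two leaves cross.

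Otherwise the leaves appear in the same order $W_1,W_2,W_3$ on $L$ and $R$. The connected set $Y\setminus W_2$ has a chord from a vertex before $W_2$ to a vertex after $W_2$. If both ends lie in $L$, or both in $R$, its shortcut deletes one of the two arcs of $W_2$. If not, it crosses the chord of $W_2$, and we make the exchange. In both cases $W_2$ is left with exactly one arc. ∎

**Lemma 6.** *Given $t$ sets attached to a cycle, there is a pendant family of $\gtrsim t$ sets on some cycle, each containing a given set.*

*Proof:* Apply Lemma 5, then Lemma 4 with $b=1$, and then Lemma 5 to the claws. Each resulting set $Y$ contains a claw and has one arc, with ends $p,p'$.

From each of $p,p'$, follow a path in $Y$ up to its first vertex in the claw. Some leaf $W$ is missed by both paths. The claw minus $W$ is connected, so $Y\setminus W$ contains a $p$–$p'$ path. Replace the arc by this path, and let $C'$ be the cycle obtained by doing so in every $Y$. The component of $G[Y]-V(C')$ containing $W$ has a neighbor in $Y\cap C'$. Take this component as the new set and this neighbor as its foot. ∎

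### C. Fans and connectors

Let $O$ be a single vertex or a set of at least three vertices, disjoint from $C$. A *fan* from $O$ consists of three paths that meet $O$ only in their first vertices and $C$ only in their last. They are disjoint, apart from the common first vertex when $|O|=1$.

**Lemma 7.** *Let $X_1,\dots,X_t$ be pendant on $C$, and let $O_i\subseteq X_i$ have one or at least three vertices. Then $\gtrsim t$ of the sets can be enlarged to a pendant family on $C$ in which each $O_i$ has a fan that stays in its own set until it ends at feet of that set. The old feet are retained.*

*Proof:* Suppose each set already has $j<3$ of the required paths. We show how to add one more. Enlarge the sets to maximal disjoint connected sets $U_i$ avoiding $C$. Every outside neighbor of $U_i$ then lies on $C$ or in another of these sets.

By 3-connectivity, $G$ contains a fan from $O_i$. Stop its paths at their first vertices outside $U_i$. By Perfect's theorem [11], the sets of outside neighbors that can be reached from $O_i$ by such disjoint paths through $U_i$ are the independent sets of a matroid. Hence there are $j+1$ such paths ending at the $j$ old ends and one further neighbor $w_i$.

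If $w_i\in C$ for half of the indices, designate these vertices as feet and we are done. Otherwise consider the indices with $w_i\in U_{\pi(i)}$, where $\pi(i)\ne i$. A random two-coloring selects a quarter of them so that no selected index equals $\pi(i)$ for a selected $i$.

Consider a set $U_m$ that contains $w_i$ for exactly $d\ge1$ selected indices. If $d=1$, add $U_m$ to $U_i$ and continue the new path to a foot of $U_m$. If $d\ge2$, put tokens at the vertices $w_i$ and apply Lemma 1 to a spanning tree of $G[U_m]$. For each subtree choose two of its tokens, $i$ and $i'$. Add the subtree and $U_{i'}$ to $U_i$, and continue the new path through them to a foot of $U_{i'}$. This gives $\Omega(t/\Delta)$ disjoint enlarged sets. ∎

We next cut $C$ into pieces. For a pendant family of $t$ sets with at most seven feet each, put $s=\lceil200n^{1/h}\rceil$. Partition $C$ into $w\le8t/s$ arcs, called *windows*, with at most $s$ feet in each. By the Moore bound, a simple graph on the windows with no cycle of length at most $2h$ has at most

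$$2w^{1+1/h}\le0.08\,t \tag{6}$$

edges.

**Lemma 8.** *Let $X_1,\dots,X_t$ be pendant on $C$, with at most seven feet each. For $\gtrsim t$ indices there are connected sets $K_i$, disjoint from $X_i$ and containing its feet, such that the sets $X_i\cup K_i$ form a family attached to $C$.*

*Proof:* List the feet of $X_i$ as $f_i^1,\dots,f_i^7$, allowing repetitions. Initially all sets are *available*. For $j=2,\dots,7$, form a multigraph on the windows in which each available $X_i$ gives an edge between the windows of $f_i^1$ and $f_i^j$. Count loops and parallel pairs as cycles.

By (6), each multigraph has at most $0.08t$ edges that lie on no cycle of length at most $2h$. So while $t/2$ sets are available, some $X_i$ has all six of its edges on such cycles. Let $K_i$ be the union of the windows on these cycles and of the other sets that give their edges. It is connected and uses at most $12h$ windows.

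Declare unavailable the at most $12hs$ sets with a foot in these windows, and repeat. We obtain at least $t/(24hs)$ disjoint sets $X_i\cup K_i$. ∎

### D. Leading a cycle through given sets

Put $s_0=(2\lambda^2+2)^h$, so that $s_0\le M^{O(1)}$.

**Lemma 9.** *Let $P_1,\dots,P_t$ be disjoint paths avoiding a cycle $C$. Suppose each is joined to $C$ by $s_0$ paths, called spokes. Assume that all spokes are disjoint and meet $C\cup\bigcup P_i$ only at their ends. Then the union of $C$, the $P_i$ and the spokes contains a cycle that traverses $\gtrsim t$ spokes.*

*Proof:* Number the vertices of $C$ consecutively with $h$ digits in base $q=\lceil n^{1/h}\rceil$. The vertices with a common prefix form an arc, which we call a *block*. Each block has at most $q$ children.

The spokes of $P_i$ have $(2\lambda^2+2)^h$ distinct ends on $C$. They therefore reach at least $2\lambda^2+2$ children of some block, to which we assign $P_i$. Keep the level of blocks receiving the most paths. Within each block of that level, keep the paths with the most common pair of first and last children reached. At least $t/(hq^2)$ paths remain.

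Fix a block with $m\ge1$ remaining paths. Color the children strictly between the common first and last children independently and uniformly with $\lambda$ colors. Since $n\lambda e^{-2\lambda}<1$, some coloring lets every remaining path reach every color.

We join the paths into chains, starting with $m$ chains of one path each. In round $c=1,\dots,\lambda$, each chain selects one of its end paths and a spoke from that path to a child of color $c$. Within each child, pair the selected spokes consecutively and join each pair along $C$. Each pair merges two different chains, and at most $q$ chains stay unpaired. Thus $y$ chains become at most $(y+q)/2$. After $\lambda$ rounds at most $q$ chains remain. All joining arcs are disjoint, because each child is used in only one round.

Take a chain of at least $m/q$ paths. Connect its two ends by spokes to the first and last children. Each $P_i$ in the chain now has two spokes in use, which we join along $P_i$. The result is a path whose ends lie in the first and last children and whose other vertices on $C$ lie between these ends. Substitute it for the subpath of the block between them.

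Doing this in every block gives a cycle with at least $t/(hq^3)$ spokes. ∎

**Lemma 10.** *Let $X_1,\dots,X_t$ be pendant on $C$, and let $O_i\subseteq X_i$ be connected with at least three vertices. There is a cycle on which $\gtrsim t$ of the $O_i$ have exactly one arc, and that arc has distinct ends.*

*Proof:* Obtain fans from Lemma 7, and let $Y_i$ be the union of $O_i$ and its fan. Any two ends of the fan are joined in $Y_i$ by a *transit*, consisting of two paths of the fan and a path in $O_i$. Apply Lemma 2 to the $Y_i$ with $\sigma=2s_0$.

In case (a), two ends of the fan lie on the same arc of $S_i$. Replace the subpath between them by a transit, for every selected $i$.

In case (b), choose for each $i\in I$ a transit from a deleted vertex to $C'$. Along each replaced subpath, divide the deleted ends of these transits into consecutive groups of $s_0$, discarding fewer than $s_0$. At most $|I|/2$ ends are discarded. The groups span at least $|I|/(2s_0)$ disjoint paths avoiding $C'$. Apply Lemma 9 to these paths and $C'$, with the transits as spokes. ∎

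Lemma 10 does not control where the cycle enters a set. The next lemma does. A *bead* in $X_i$ is a cycle $Z_i$ in $G[X_i]$ together with two disjoint paths through $X_i$ from $Z_i$ to feet of $X_i$. The paths meet $Z_i$ only in their first vertices, which divide $Z_i$ into paths $A_i$ and $A_i'$.

**Lemma 11.** *Suppose each of $t$ pendant sets has a bead. There is a set $I$ of $\gtrsim t$ indices such that, for every $J\subseteq I$, the vector $\sum_{i\in J}(\mathbf 1_{A_i'}-\mathbf 1_{A_i})$ is the difference of the indicators of two cycles.*

*Proof:* It suffices to find a cycle that meets each $Z_i$, $i\in I$, in precisely $A_i$ or $A_i'$. These choices can then be switched independently.

Keep only the two feet of each bead and form windows. If half of the beads have both feet in one window, choose one such bead in each window that has any. Route $C$ through the chosen beads, and we are done.

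Otherwise at least $t/2$ beads give nonloop edges on the windows. By (6), any $t/4$ of these edges include three parallel edges or a cycle of length between $3$ and $2h$. Take the corresponding beads and, in each window involved, the shortest arc containing their feet.

Their union $O$ is a subdivision of a cycle or of three parallel edges, in which some subpaths have been given a parallel path. Hence $O$ is 2-connected. It contains at least three disjoint beads, each joined to the rest of $O$ only at its feet. Discard the at most $2hs$ beads with a foot in the windows used, and repeat. This produces $\gtrsim t$ disjoint graphs $O$.

Add to each $V(O)$ the sets $X_i$ of its beads. The resulting family is attached to $C$. Lemmas 6 and 10 give a cycle that meets $\gtrsim t$ of the sets $V(O)$ in a single arc with distinct ends $p,p'$.

In each such $O$, some bead contains neither $p$ nor $p'$. In a 2-connected graph every edge lies on a $p$–$p'$ path. Choose such a path through an edge of this bead. It must traverse the bead from foot to foot. Substituting these paths for the arcs gives the required cycle. ∎

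### E. Link sums from few cycles

We use two identities. If three vertices divide a cycle $Z$ into paths $A^1,A^2,A^3$, then

$$\mathbf 1_Z=\sum_{j=1}^3\big(\mathbf 1_{E(Z)\setminus E(A^j)}-\mathbf 1_{A^j}\big). \tag{7}$$

If $e=uv$ and $Q_1,Q_2$ are internally disjoint $u$–$v$ paths avoiding $e$, then

$$2\cdot\mathbf 1_e=\mathbf 1_{Q_1+e}+\mathbf 1_{Q_2+e}-\mathbf 1_{Q_1\cup Q_2}. \tag{8}$$

**Proposition 12.** *Let $T$ be a set of edges of a cycle. There is $T'\subseteq T$ with $|T'|\gtrsim|T|$ such that $\mathbf 1_{T'}$ is a linear combination of the indicators of at most 18 cycles.*

*Proof:* Choose at least $|T|/3$ disjoint edges $e_i=u_iv_i$ of $T$. The sets $\{u_i,v_i\}$ are attached to the cycle. Perform the following round twice.

1. Make the family pendant by Lemma 6.
2. Obtain fans from $u_i$ and from $v_i$ by Lemma 7.
3. Connect the at most seven feet by Lemma 8, which gives an attached family again.

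We are left with $\gtrsim|T|$ sets. Each contains an edge $e=uv$ of $T$ and the two connectors $K,K'$ from the two rounds. The connectors are disjoint and avoid $u$ and $v$. Inside the set, each of $u$ and $v$ has three paths to $K$ that share only their first vertex, and three such paths to $K'$.

Delete $e$ and any one vertex $z\notin\{u,v\}$. One connector is untouched. One of the three paths from $u$ to it avoids $z$ and $v$, and one of those from $v$ avoids $z$ and $u$. So $u$ and $v$ remain connected. By Menger's theorem, the set contains paths $Q_1,Q_2$ as in (8).

Make the family pendant once more by Lemma 6. For each of the three cycles in (8), Lemma 7 supplies a fan from its vertex set. The three pairs of paths in the fan give three beads, whose differences are the terms of (7). Thus $2\cdot\mathbf 1_e$ is a signed sum of nine bead differences, with the same signs in every set.

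Apply Lemma 11 nine times, each time to the indices retained so far. Let $T'$ consist of the edges that survive. Each of the nine sums over $T'$ is a difference of two cycles. ∎

**Theorem 13.** *Let $G$ be 3-connected, with at most $n$ vertices, maximum degree at most $\Delta$ and diameter at most $D$. For every subset $T$ of the edges of a cycle, $\mathbf 1_T$ is a real linear combination of the indicators of at most*

$$(\Delta D)^{O(1)}\exp\!\big(O(\sqrt{\ln n\ln\ln n})\big)$$

*cycles of $G$.*

*Proof:* Let $c$ be the constant implicit in Proposition 12. While $|T|\ge M^c$, the proposition removes at least a fraction $1/(2M^c)$ of $T$ at a cost of 18 cycles. After $O(M^c\ln n)$ steps fewer than $M^c$ edges remain. By 3-connectivity and (8), each of these costs three cycles. ∎

### F. Highly connected graphs

We use two known results. A graph of average degree at least $4j$ has a $j$-connected subgraph (Mader; see [12]). In a $10j$-connected graph, any $j$ disjoint pairs of vertices can be joined by disjoint paths (Thomas and Wollan [13]).

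**Theorem 14.** *If $G$ is 416-connected, Theorem 13 holds with $D$ replaced by $1$, whatever the diameter.*

*Proof:* Run the proof of Proposition 12 with $D$ replaced by $D_0=10\lambda+140$ in the definition of $M$. The factor $D_0^{O(1)}$ is absorbed by the exponential. Only (5) needs justification, and it holds whenever $t'\ge t/(10D_0)$.

Suppose this fails at some application of Lemma 4. We prove Proposition 12 directly in that case. At every application, $t\gtrsim|T|$ and every cell contains an edge of $T$. The nonbranching cells form at most $3t'+1$ paths or cycles, so they contain at least $t/(2D_0)$ disjoint *runs* $W_1,\dots,W_{D_0}$ of consecutive cells. An inner cell of a run is adjacent only to the preceding and following cells.

*Choosing a section.* In each run take five *sections* of $2\lambda+23$ consecutive cells, separated from each other and from the ends by at least three cells.

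At most one section lacks ten disjoint paths within it from its first cell to its last. Otherwise, by Menger's theorem, 18 vertices would separate the cells between two such sections from $W_1$.

Let $c_i$ count the edges of $C$ between $W_i$ and $W_{i+1}$. Then $c_{i-1}+c_i\in\{2,4\}$, so all $c_i$ have the same parity.

If they are odd, remove at most one cell from each end of a section so that both of its boundary values are 1. Then $C$ crosses it in one arc.

If they are even, at most one $c_i$ is zero, since $C$ meets every cell. A value 4 occurs only next to a zero. So all but one of the sections have both boundary values equal to 2. In such a section, the two arcs of $C$ either both cross it or both return to the side from which they entered. They return in at most one section, since otherwise part of $C$ would close up between two sections.

In either case we obtain a section, with vertex set $U$, that has at least $2\lambda+21$ cells and ten disjoint crossing paths. It meets $C$ in one or two arcs, each running from its first cell to its last.

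Call a vertex of $U$ *middle* if it lies outside the first ten and last ten cells. We have the following property.

(∗) If $|F|\le9$, all middle vertices outside $F$ lie in one component of $G[U]-F$.

Indeed, one of the first ten cells and one of the last ten avoid $F$, and some crossing path avoiding $F$ joins them. As $G-F$ is connected, each middle vertex outside $F$ reaches one of these two cells without leaving $U$.

*Measuring an edge.* Start with a central cell and add one cell on each side, $\lambda$ times, staying in the middle. At some step the number of vertices at most doubles. The union at that step has average degree at least 208, so it contains a 52-connected subgraph. Let $e=uv\in T$ lie in the central cell. Deleting $u$ and $v$ from the subgraph leaves a 50-connected graph $H$ of middle vertices.

In $G[U]-e$, replace each of $u,v$ by two copies with the same neighbors. Take as sources these four copies and the two or four ends of the arcs of $C$ in $U$. The portions of the arcs from their ends to their first middle vertices are disjoint and avoid $u,v$. A vertex set smaller than the set of sources therefore misses one of these portions or one of the copies. It has at most seven vertices, so by (∗), applied with $u$ and $v$ also deleted, it cannot separate the sources from $H$. Menger's theorem gives disjoint paths from all sources to $H$, each meeting $H$ only in its last vertex.

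Let the paths from the ends of the first arc arrive at $p,p'$. Let those from the copies arrive at $u_1,u_2,v_1,v_2$. Choose distinct unused neighbors $\bar p,\bar p'$ of $p,p'$ in $H$. Join the pairs

$$(p,u_1),\quad(\bar p,v_1),\quad(p',u_2),\quad(\bar p',v_2)$$

by disjoint paths in $H$, together with the pair from the second arc if there is one.

The second arc now has one fixed replacement. The first has four: through $u$ only, through $v$ only, through $u$ then $v$, and through $v$ then $u$. The sum of the last two minus the sum of the first two is $2\cdot\mathbf 1_e$. All replacements keep the ends of their arcs, so we can make them in all runs simultaneously. Four cycles then give $\mathbf 1_{T'}$, where $T'$ contains one edge from each run.

This proves Proposition 12, and the proof of Theorem 13 applies. ∎

## III. Minimum Probe Selection

We return to a network with $n$ links. In Lemma 15 and Theorems 16 and 17, $D$ may be replaced by $1$ if the network is 416-connected, by using Theorem 14 in place of Theorem 13. Logarithmic factors are absorbed by increasing the constant $a$ in Eq. (2).

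### A. From cycles to probes

**Lemma 15.** *In a fully identifiable network, let $F$ be a subset of the links of a probe $P$. Then $\mathbf 1_F$ is a linear combination of the indicators of at most $\Lambda$ probes.*

*Proof:* Take a monitoring set $B_0$ of size $\beta$. Form $G$ by adding all missing edges within $B_0$ and, if it is missing, the edge between the ends of $P$. By Definition 3, $G$ is 3-connected. It has at most $n+1$ vertices, maximum degree at most $2\Delta$ and diameter at most $D$. The path $P$ lies on a cycle of $G$. Apply Theorem 13 and restrict the resulting identity to $E$.

A cycle that uses added edges restricts to a union of at most $\beta+1$ disjoint probes. Now let $Z$ be a cycle of $N$. Definition 3 and Menger's theorem give three disjoint paths in $N$, possibly trivial, from $Z$ to $B_0$. Each pair of them extends to two probes, one along each side of $Z$. The difference of these probes is a term of (7). So six probes give $\mathbf 1_Z$. ∎

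### B. Covering and k-identifiability

**Theorem 16.** *For every fully identifiable network and every $1\le k\le n$,*

$$\tau_k\ \le\ r_k\ \le\ \Lambda\,\tau_k. \tag{9}$$

*The lower bound holds even if only nonnegative delay vectors must be distinguished.*

*Proof:* Suppose a routing matrix distinguishes nonnegative $k$-sparse vectors. Then any $j\le k$ of its columns are independent, because the positive and negative parts of a dependence would give the same measurements. So at least $j$ rows meet these columns, and $r_k\ge\tau_k$.

For the upper bound, note that every link lies on a probe, by Menger's theorem. Listing one probe for each link shows that $\tau_k\le n$. Take an optimal list. For each entry, choose $20\lambda$ independent uniformly random subsets of its links. Their indicators form a matrix $\mathbf A$ with $20\lambda\tau_k\le n^3$ rows.

Suppose $\mathbf A$ has a minimal dependent set $S$ of $j\le2k$ columns. Then some $j-1$ rows determine, up to scale, a null vector $\mathbf w$ whose support is exactly $S$. Fix $S$ and these rows, and expose the rows.

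At least $\min(j,k)\ge j/2$ entries of the list meet $S$. They supply at least $10\lambda j-j\ge9\lambda j$ unexposed rows. Each is orthogonal to $\mathbf w$ with probability at most $1/2$, independently of the others. The probability that such a set $S$ exists is therefore at most

$$\sum_{j\ge1}n^{j}\,n^{3j}\,2^{-9\lambda j}\ \le\ \sum_{j\ge1}n^{-5j}\ <\ 1.$$

Fix $\mathbf A$ with no such set. It distinguishes all $k$-sparse vectors. Express each of its rows by Lemma 15, and let $\mathbf R$ consist of all probes used. Then $\ker\mathbf R\subseteq\ker\mathbf A$, which proves (9). ∎

The next theorem also allows small delays on the uncongested links.

**Theorem 17.** *For every fully identifiable network and every $1\le k\le n$, there is a routing matrix $\mathbf R$ with at most $\Lambda k\tau_1$ rows and the following property. For every $\mathbf x\in\mathbb R^n$, every solution $\hat{\mathbf x}$ of*

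$$\min\|\mathbf z\|_1\quad\text{s.t.}\quad\mathbf R\mathbf z=\mathbf R\mathbf x \tag{10}$$

*satisfies $\|\hat{\mathbf x}-\mathbf x\|_1\le4\|\mathbf x_{S^c}\|_1$, where $S$ indexes the $k$ entries of $\mathbf x$ of largest magnitude.*

*Proof:* By [14], there is a binary matrix $\mathbf A$ with $O(k\log n)$ rows such that $\|\mathbf w_S\|_1\le\|\mathbf w\|_1/4$ whenever $\mathbf A\mathbf w=0$ and $|S|\le k$. One may take the adjacency matrix of a $(2k,1/10)$-expander, or the identity if $k>n/2$.

Split the support of each row into at most $\tau_1$ parts, each contained in a probe of a smallest cover. Lemma 15 then gives $\mathbf R$ with $\ker\mathbf R\subseteq\ker\mathbf A$.

Put $\mathbf w=\hat{\mathbf x}-\mathbf x$. From $\|\hat{\mathbf x}\|_1\le\|\mathbf x\|_1$ we obtain

$$\|\mathbf w\|_1\le2\|\mathbf w_S\|_1+2\|\mathbf x_{S^c}\|_1\le\tfrac12\|\mathbf w\|_1+2\|\mathbf x_{S^c}\|_1 .$$

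The error bound follows. ∎

Any routing matrix with this guarantee must cover all links. The number of probes in Theorem 17 is therefore within a factor $k\Lambda$ of the optimum.

Among networks of small diameter, we can now say exactly which ones admit sparse tomography with subpolynomially many probes.

**Corollary 18.** *Consider a sequence of networks with $n\to\infty$ and $D=n^{o(1)}$. Then $r_k=n^{o(1)}$ for every $k=n^{o(1)}$ if and only if the networks are eventually fully identifiable, with $\tau_1=n^{o(1)}$ and $\beta=n^{o(1)}$.*

*Proof:* A probe uses at most two links at a node, so the maximum degree $d$ is at most $2\tau_1$. Sufficiency now follows from (9) and $\tau_k\le k\tau_1$.

For necessity, $\tau_1\le r_1$ shows that $\tau_1$ and $d$ are $n^{o(1)}$. Take $r_d$ probes that distinguish all $d$-sparse vectors. We claim that their ends form a monitoring set, which gives $\beta\le2r_d$.

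Otherwise, deleting at most two nodes leaves a component containing no end. If the component has only one neighbor, no probe enters it, which is impossible. If it has two neighbors $f,f'$, every probe uses equally many links from $f$ and from $f'$ into the component. The indicators of these two sets of links are then distinct $d$-sparse vectors with the same measurements. ∎

### C. The role of the diameter

**Proposition 19.** *There are arbitrarily large 3-connected cubic networks, with every node on the boundary, for which $\tau_2\le10$ and $r_2\ge n/12$.*

*Proof:* Take two cycles of length $\ell$ and join corresponding nodes by rungs, so that $n=3\ell$. One zigzag path covers the rungs, and four paths cover the two cycles. Hence $\tau_2\le10$.

Let $F_i$ be the pair of links between rungs $i$ and $i+1$. For a probe, let $a_i$ be the number of links of $F_i$ that it uses. If neither end of the probe lies on rung $i$, then $a_{i-1}$ and $a_i$ have the same parity. They can then differ only if exactly one of them is zero. The indices with $a_i>0$ form a cyclic interval, so this happens at most twice. Thus $a_{i-1}\ne a_i$ for at most four indices $i$.

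With fewer than $\ell/4$ probes, some $i$ has $a_{i-1}=a_i$ for every probe. The vectors $\mathbf 1_{F_{i-1}}$ and $\mathbf 1_{F_i}$ are then indistinguishable. ∎

## IV. Conclusion

In a fully identifiable network with $\Delta D=n^{o(1)}$, a covering condition determines the number of simple probes needed to identify $k$ congested links, up to a factor $n^{o(1)}$ and for every $k$. The same holds at any diameter if the network is 416-connected and $\Delta=n^{o(1)}$.

The results are asymptotic, and we have not optimized their constants. They assume freely chosen routes and exact measurements, and they do not provide an efficient way to compute $\tau_k$. It remains open whether the factor $\exp(O(\sqrt{\log n\log\log n}))$ can be made polylogarithmic, whether the dependence on the maximum degree can be removed, and whether $k\tau_1$ can be replaced by $\tau_k$ in Theorem 17. The least connectivity at which the diameter can be dropped lies between 4 and 416.
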